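\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}\newtheorem*{defi}{Definition}
\theoremstyle{remark}\newtheorem{obs}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calL}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title{Fully discrete schemes of optimal order\\ for monotone optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discounted infinite horizon problem with a scalar non-decreasing control, Lipschitz data and a compact invariant state space in $\RR^\nu$. Let $\gamma=\min(1,\lambda/L_g)$, where $\lambda$ is the discount rate and $L_g$ the Lipschitz constant of the dynamics. For $\lambda\ne L_g$, Philipp, Aragone and Parente bounded the error of a finite element scheme by $C(h+k/\sqrt h)^\gamma$, which is at best of order $k^{2\gamma/3}$.

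We define a different scheme, also with $O(k^{-\nu}h^{-1})$ unknowns, whose uniform error is $O((h+k)^\gamma)$, with a logarithmic factor when $\lambda=L_g$. No method using only the grid values of the data has a better worst-case order.

When the data are given on a cube containing the state space, we also obtain a randomized algorithm which computes the whole value function with uniform error at most $\sigma$ in $\sigma^{-(\nu+3/2)/\gamma-o(1)}$ expected operations. For $\gamma=1$ this exponent is within $1/2$ of a lower bound.
\end{abstract}

\section{Introduction}

We deal with the controlled system
\begin{equation}
\dot y(s)=g(y(s),\alpha(s)),\quad s>0,\qquad y(0)=x\in\Omega .
\end{equation}
The control belongs to the set $\calA(a)$ of non-decreasing functions from $[0,\infty)$ to $[a,1]$, where $a\in[0,1]$. The set $\Omega\subset\RR^\nu$ is compact and no trajectory leaves it. (A bounded open set with this property can be replaced by its closure.) Given $\lambda>0$, the cost and the value function are
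\[
J(x,\alpha)=\int_0^\infty f(y(s),\alpha(s))e^{-\lambda s}\,ds,\qquad
u(x,a)=\inf_{\alpha\in\calA(a)}J(x,\alpha).
\]
The only regularity required of the data is that, for some positive constants,
\begin{align}
\|g(x,a)-g(\bar x,\bar a)\|&\le L_g(\|x-\bar x\|+|a-\bar a|),& \|g\|&\le M_g,\label{condg}\\
|f(x,a)-f(\bar x,\bar a)|&\le L_f(\|x-\bar x\|+|a-\bar a|),& |f|&\le M_f.\label{condf}
\end{align}
The function $u$ is non-decreasing in $a$, and its Hamilton--Jacobi--Bellman equation is (see \cite{Barron,PAP})
\begin{equation}\label{HJB}
\min\big(g\cdot D_xu+f-\lambda u,\ \partial_au\big)=0 .
\end{equation}

By a \emph{modulus of $u$} we mean a concave non-decreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0<\omega(1)$, such that
$|u(x,a)-u(\bar x,\bar a)|\le\omega(\|x-\bar x\|+|a-\bar a|)$.
Comparing $\alpha\in\calA(a)$ with $\max(\alpha,\bar a)$ by Gronwall's lemma shows that $\max(L_f,2M_f)\,\omega_*$ is always a modulus of $u$, where
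\[
\omega_*(r)=\int_0^\infty e^{-\lambda t}\min(1,re^{L_gt})\,dt .
\]
We put $\gamma=\min(1,\lambda/L_g)$. As $r\to0$, $\omega_*(r)$ is of exact order $r^\gamma$ if $\lambda\neq L_g$, and of exact order $r\log(1/r)$ if $\lambda=L_g$.

\subsection{Discretization in time and control space}

Let $1/h$ be a positive integer and $I_h=\{0,h,\dots,1\}$. We write $[a]$ for the largest element of $I_h$ not exceeding $a$. Philipp, Aragone and Parente \cite{PAP} use the time step $h$, the control values $I_h$ and linear finite elements of size $k$. Their approximation solves, at the vertices $x$ of the mesh,
\[
u_k^h(x,a)=\min_{b\in I_h,\ b\ge a}\big\{(1-\lambda h)u_k^h(x+hg(x,a),b)+hf(x,a)\big\}.
\]
Their main result \cite[Theorem 3.1]{PAP} is
\begin{equation}\label{old}
|u-u_k^h|\le C\Big(h+\frac{k}{\sqrt h}\Big)^\gamma ,
\end{equation}
with any exponent below $1$ when $\lambda=L_g$. The best resulting order is $k^{2\gamma/3}$, and they point out that it cannot be improved for $u_k^h$.

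For controls without the monotonicity constraint, first order bounds for schemes of this type have since been given under further hypotheses. De Frutos and Novo \cite{FN} assume a large discount and piecewise Lipschitz controls; see \cite{AM,FN2} for finite horizon versions. Akian and Liu \cite{AL} treat the minimum time problem using semiconcavity and additional regularity. Here we keep \eqref{condg}--\eqref{condf}, allow every $\lambda>0$, and change the scheme.

Our starting point is the description of a value function as a supremum of smooth subsolutions \cite{Vinter}. Restricting the subsolutions to a finite dimensional space is the basis of \cite{dFVR,LHPT}. For polynomial data, rates for the resulting sum-of-squares hierarchies, in integral norms, are proved in \cite{KHJ,STL}. We impose the inequalities only at the nodes of a grid and estimate the error in the maximum norm.

\subsection{Fully discrete infinite horizon problem}

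\subsubsection*{Discretization elements}

Let $0<k\le1$. Choose a positive integer $n$ such that $\Omega$ lies in a cube of side $2nk$, and regard $\Omega$ as a subset of the torus $\TT=\RR^\nu/(4nk\ZZ)^\nu$. We also allow $\Omega=\TT$, with periodic data. We write $|\cdot|$ for the $\ell^1$ norm and $|\cdot|_\infty$ for the maximum norm, and use the same symbols for the induced distances on $\TT$.

Let $V^k\subset\TT$ be the Cartesian grid of step $k$. Let $\calT$ be the space of real trigonometric polynomials on $\TT$ of degree at most $n$ in each variable, and
\[
\calW=\{w:\TT\times I_h\to\RR\ :\ w(\cdot,a)\in\calT\text{ for all }a\in I_h\}.
\]
For $x\in\TT$ we fix $p(x)\in\Omega$ with $|x-p(x)|\le\operatorname{dist}(x,\Omega)+\nu k$. Given a modulus $\omega$ of $u$, we set
\[
\rho=h+k,\quad \eps=\omega(\rho),\quad P=\frac{2\eps}{\rho},\quad L'=\sqrt\nu\,L_g,\quad K=(L_f+L'P)e^{L'} .
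\]

\begin{defi}
A \emph{move} $e$ has a base point $z_e=(x_e,a_e)\in\TT\times I_h$, a displacement $d_e$, a factor $\theta_e$ and a cost $c_e$. There are three kinds.
\begin{itemize}
\item The \emph{step} of duration $t\in(0,1]$. With $p=p(x_e)$,
\[
d_e=(tg(p,a_e),0),\quad \theta_e=e^{-\lambda t},\quad c_e=\frac{1-\theta_e}{\lambda}f(p,a_e)+4tK|x_e-p| .
\]
\item The \emph{raise}, if $a_e<1$: $d_e=(0,h)$, $\theta_e=1$, $c_e=0$.
\item The \emph{shifts}: $d_e=(\pm k\mathbf e_j,0)$ with $1\le j\le\nu$, $\theta_e=1$, $c_e=Pk$.
\end{itemize}
The \emph{slack} of $w$ at $e$ is $s_e(w)=c_e+\theta_ew(z_e+d_e)-w(z_e)$.
\end{defi}

We call $w\in\calW$ a \emph{discrete subsolution} if $s_e(w)\ge0$ for all steps of duration $h$, all raises and all shifts based in $V^k\times I_h$. Steps and raises discretize the two terms of \eqref{HJB}, while shifts bound the difference quotients. The fully discrete problem is to find, for $x\in\Omega$ and $a\in I_h$,
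\begin{equation}\label{scheme}
U_k^h(x,a)=\max\{w(x,a): w\text{ is a discrete subsolution}\}.
\end{equation}
With the least admissible $n$, this is a linear program with $O(k^{-\nu}h^{-1})$ unknowns and constraints. Only its objective depends on $(x,a)$.

\begin{obs}
The letter $C$ denotes constants depending only on $\nu$, $\lambda$, $\omega$ and the constants in \eqref{condg}--\eqref{condf}. In the estimates for the algorithm they may also depend on the period of $\TT$. By concavity $P\ge\omega(2)$, so that $1\le CP$, $K\le CP$ and $\rho\le C\eps$.
\end{obs}

Our first main result, Theorem \ref{main}, is the estimate $|u-U_k^h|\le C\omega(h+k)$. Solving \eqref{scheme} separately at every node would be expensive. The second, Theorem \ref{cost}, shows that for data given on a cube the accuracy $\omega_*(k)$ can be reached at all points at once in $k^{-\nu-3/2-o(1)}$ expected operations. This exponent relies on monotonicity, which confines a trajectory to $O(k^{-1/2})$ regions of nearly constant velocity per unit time.

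Section 2 introduces an auxiliary network. Section 3 contains the main results and the lemmas they need, and Sections 4 and 5 contain the proofs. Section 6 gives examples on optimality, and Section 7 the conclusions.

\section{The associated circulation problem}\label{network}

The construction in this section is needed only for Theorem \ref{cost}. Suppose that $f$ and $g$ satisfy \eqref{condg}--\eqref{condf} on a cube containing $\Omega$. By composing with the projection onto this cube, we may enlarge it until its side is an even integer. Even reflections then make the data periodic, without changing their constants or the values of $u$ on $\Omega$. Dividing $f$, $g$ and $\lambda$ by a common constant changes neither $u$ nor $\gamma$. We may therefore assume
\begin{equation}\label{per}
\Omega=\TT,\qquad p(x)=x,\qquad M_g\le1,\qquad \omega=\max(L_f,2M_f)\,\omega_* ,
\end{equation}
with a fixed period. We take $h=k$ to be a sufficiently small power of $1/4$, and put
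\[
\delta=\sqrt k,\qquad \ell=\lceil(\nu+5)\log_2(1/k)\rceil .
\]
We write $X\lesssim Y$ if $X\le C(\log(1/k))^C\,Y$.

A \emph{patch} $Q$ is the closed $|\cdot|_\infty$-ball of radius $4\delta$ in $\TT\times[0,1]$ around a point of $\delta\ZZ^\nu\times I_\delta$. Let $g_Q$ be the value of $g$ at its centre and
\[
\tau_Q=k/\max(|g_Q|_\infty,\delta)\in[k,\delta].
\]
If $|g_Q|_\infty\ge\delta$, put $d_Q=\tau_Qg_Q$ and choose a coordinate $l$ in which $d_Q$ equals $\pm k$. The lattice of $Q$ then passes through its centre and is generated by $d_Q$ and the vectors $k\mathbf e_j$, $j\ne l$. If $|g_Q|_\infty<\delta$, put $d_Q=0$ and use the lattice $k\ZZ^\nu$. In both cases
\begin{equation}\label{aligned}
|\tau_Qg|\le Ck,\qquad |\tau_Qg-d_Q|\le C\tau_Q\delta\qquad\text{on }Q .
\end{equation}

We form a directed graph. Its vertices are a root and the triples $(Q,x,a)$ with $(x,a)\in Q$, $x$ in the lattice of $Q$ and $a\in I_k$. Its edges $e$, with weights $\kappa_e$, are the following.
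\begin{itemize}
\item An edge from $(Q,x,a)$ to $(Q,x+d_Q,a)$, when both are vertices. It carries the step of duration $\tau_Q$ based at $(x,a)$, called a \emph{full step}, and $\kappa_e=\tau_Q$.
\item An edge from $(Q,x,a)$ to $(Q,x,a+k)$, when both are vertices. It carries the raise based at $(x,a)$, and $\kappa_e=k$.
\item Two opposite edges between the root and each other vertex, with $\kappa_e=\delta$. They carry no move, and we set $s_e=0$.
\item Loops at the root, with $\kappa_e=\delta$. There is one for each shift based in $V^k\times I_k$. For each vertex $(Q,x,a)$ and $1\le j\le\ell$, there is also one for the step of duration $2^{-j}\tau_Q$ based at $(x,a)$.
\end{itemize}
The number $M$ of edges satisfies $k^{-\nu-1}\le M\lesssim k^{-\nu-1}$. All weights lie in $[k,\delta]$, and all the moves have $|d_e|\le Ck$. A \emph{circulation} is a vector $m\ge0$ on the edges with equal inflow and outflow at each vertex.

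For $w\in\calW$, give the vertex $(Q,x,a)$ the value $w(x,a)$ and the root the value $0$. Put $s'_e(w)=s_e(w)+w(\text{tail of }e)-w(\text{head of }e)$. Then
\begin{equation}\label{gauge}
\sum_em_es'_e(w)=\sum_em_es_e(w),\qquad
|s'_e(w)-s'_e(0)|\le C\,\frac{\kappa_e}{\delta}\,\|w\|_\infty
\end{equation}
for every circulation $m$ and every edge $e$. Only the inequality for a full step needs comment. Its left side is $|\theta_ew(x+\tau_Qg(x,a),a)-w(x+d_Q,a)|$, so it follows from \eqref{aligned} and Bernstein's inequality
\begin{equation}\label{bern}
\|\partial_jq\|_\infty\le\frac{\pi}{2k}\|q\|_\infty,\qquad q\in\calT .
\end{equation}

We shall use the following result of van den Brand et al., the deterministic form of a theorem of Chen et al.\ \cite{CKL}.

\begin{teo}[\cite{vdB}]\label{mcf}
In a directed graph with $M$ edges, whose capacities and costs are integers bounded in absolute value by a fixed power of $M$, an integral circulation of minimum cost can be found in $M^{1+o(1)}$ operations.
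\end{teo}

\section{Main results. Convergence and cost}

\begin{teo}\label{main}
Let $\Omega$ be compact and invariant, assume \eqref{condg} and \eqref{condf}, and let the scheme be defined with any modulus $\omega$ of $u$. There is a constant $C$, independent of $h$, $k$ and $n$, such that
\[
|u(x,a)-U_k^h(x,a)|\le C\,\omega(h+k)\qquad\text{on }\Omega\times I_h .
\]
In particular, for $\omega=\max(L_f,2M_f)\,\omega_*$,
\[
|u-U_k^h|\le
\begin{cases}
C(h+k)&\text{if }L_g<\lambda,\\
C(h+k)^{\lambda/L_g}&\text{if }L_g>\lambda,\\
C(h+k)\big(1+|\log(h+k)|\big)&\text{if }L_g=\lambda.
\end{cases}
\]
\end{teo}

In the next theorem, an operation is a memory access, an arithmetic operation or comparison of real numbers, or the drawing of a uniform random number. An evaluation of the integer part, of an elementary function, or of $f$ or $g$ also counts as one operation.

\begin{teo}\label{cost}
Suppose in addition that $f$ and $g$ are given, and satisfy \eqref{condg}--\eqref{condf} with known constants, on a cube containing $\Omega$. There is a randomized algorithm which, given $\sigma>0$, returns a piecewise constant function $U$ with
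\[
|u-U|\le\sigma\qquad\text{on }\Omega\times[0,1].
\]
This bound holds for every output. For fixed $\nu$, $\lambda$, constants and cube, the expected number of operations is at most $\sigma^{-(\nu+3/2)/\gamma-o(1)}$ as $\sigma\to0$.
\end{teo}

\subsection{Preliminary results}

A \emph{layered grid} is a subset of $\TT$ obtained by choosing a coordinate $l$ and placing in each hyperplane $x_l\in k\ZZ$ an arbitrary translate of the Cartesian grid of step $k$. The grid $V^k$ is layered. So is a suitable extension to $\TT$ of the lattice points of a patch.

\begin{lem}\label{trig}
For every layered grid $G$, the rule $k^\nu\sum_{x\in G}$ integrates exactly the trigonometric polynomials of degree less than $4n$ in each variable. Moreover, for $q\in\calT$,
\begin{gather}
\|q\|_\infty\le3^\nu\max_{V^k}|q|,\qquad \|q\|_{L^1}\le3^\nu k^\nu\sum_{V^k}|q|,\label{MZ}\\
\|\partial_jq\|_\infty\le\frac{2\cdot3^\nu}{k}\max_{x\in V^k}|q(x+k\mathbf e_j)-q(x)| .\label{lip}
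\end{gather}
\end{lem}

\begin{proof}
These facts are classical, see \cite{Zyg}. Exactness follows by summing first inside each layer and then over the layers.

Let $\mathcal V$ be the tensor product of the de la Vall\'ee Poussin kernels $2F_{2n}-F_n$, where $F_m$ is the Fej\'er kernel of degree $m-1$ and integral $1$. For $q\in\calT$,
\[
q=\mathcal V*q=k^\nu\sum_{x\in V^k}q(x)\mathcal V(\cdot-x).
\]
The function $|\mathcal V|$ is bounded by the tensor product of $2F_{2n}+F_n$, whose integral is $3^\nu$ and is given exactly by the rule. This yields \eqref{MZ}.

Finally, $\partial_jq$ differs from the centred difference quotient of width $k$ by at most $\frac k4\|\partial_j^2q\|_\infty\le\frac\pi8\|\partial_jq\|_\infty$. Applying \eqref{MZ} to $q(\cdot+k\mathbf e_j)-q$ gives \eqref{lip}.
\end{proof}

\subsubsection*{Definition of the kernel $\beta$}

For an integer $\ell\ge2$, let $n_\ell=\lceil n/\ell\rceil$ and consider Jackson's kernel
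\[
q(t)=\left(\frac{\sin(\pi n_\ell t/(4nk))}{n_\ell\sin(\pi t/(4nk))}\right)^{2\ell},\qquad
\beta(x)=\prod_{j=1}^\nu\frac{q(x_j)}{\int_{-2nk}^{2nk}q} .
\]
It is even and non-negative, belongs to $\calT$ and has integral $1$. We take $\ell=2$ for Theorem \ref{main}, and $\ell$ as in Section \ref{network} for Theorem \ref{cost}. By Lemma \ref{trig}, for every layered grid $G$,
\begin{equation}\label{avg}
k^\nu\sum_{x'\in G}\beta(x-x')\,w(x'+d)=(\beta*w)(x+d)\qquad(w\in\calT,\ x,d\in\TT).
\end{equation}
In particular the weights $k^\nu\beta(x-x')$ add up to $1$. For $|t|\le2nk$ we have $q(t)\le\min(1,(2k\ell/|t|)^{2\ell})$, and $\int q\ge2k/\pi$ by \eqref{bern}. Summing one coordinate at a time, we get
\begin{equation}\label{mom}
k^\nu\sum_{x'\in G}\beta(x-x')|x-x'|\le Ck\ell^2,\qquad
k^\nu\!\!\!\sum_{\substack{x'\in G\\|x-x'|_\infty>4k\ell}}\!\!\!\beta(x-x')\le Cn4^{-\ell}.
\end{equation}
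The same bounds hold for the corresponding integrals.

\subsubsection*{Definition of $\hat u$ and $w^*$, regularizations of $u$}

On $\TT\times[0,1]$ let
\[
\hat u(x,a)=\max_{y\in\Omega}\{u(y,a)-P|x-y|\}.
\]
Let $e$ be a move and $z=(x,a_e)$ a point on its control level. We put
\[
\hat c_e(z)=c_e+tK(\rho+|d_e|+4|x-x_e|)
\]
if $e$ is a step of duration $t$, and $\hat c_e(z)=c_e$ otherwise. We also put
\[
\hat s_e(z)=\hat c_e(z)+\theta_e\hat u(z+d_e)-\hat u(z).
\]
Part (iii) below is the usual mollification of a subsolution, as in \cite{Krylov} and \cite[Proposition ii]{PAP}.

\begin{lem}\label{reg}
\begin{itemize}
\item[(i)] $\hat u$ is $P$-Lipschitz in $x$ and non-decreasing in $a$, and $u\le\hat u\le u+\eps$ on $\Omega\times[0,1]$.
\item[(ii)] $\hat s_e\ge0$ for every move $e$.
\item[(iii)] For any family of moves with $|d_e|\le C\rho$ there is a number $\zeta\in[0,C\ell^2\eps]$ such that $w^*=\beta*\hat u-\zeta\in\calW$ satisfies
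\[
|w^*-\hat u|\le C\ell^2\eps,\qquad s_e(w^*)\ge\int_\TT\hat s_e(x,a_e)\beta(x-x_e)\,dx\ge0 .
\]
\end{itemize}
\end{lem}

\begin{proof}
By concavity, $\omega(r)\le\eps+Pr/2$ for all $r\ge0$. This gives (i), and hence (ii) for raises and shifts.

Let $e$ be a step of duration $t$, and write $a=a_e$, $p=p(x_e)$. Let $y$ attain the maximum defining $\hat u(x,a)$. Comparing $y$ with $p$, we find
\[
|x-y|\le|x-p|+\tfrac12(\rho+|x-y|+|x-p|),
\]
so that $|y-p|\le\rho+4|x-p|$. By Gronwall's lemma, the trajectory $y(\cdot)$ starting at $y$ with the constant control $a$ satisfies
\[
|y(s)-p|\le b:=e^{L'}(\rho+4|x-p|+|d_e|),\qquad 0\le s\le t .
\]
With $x'=x+tg(p,a)$ it follows that $|x'-y(t)|\le|x-y|+tL'b$. Dynamic programming now gives
\begin{align*}
\hat u(x,a)&\le\tfrac{1-\theta_e}{\lambda}f(p,a)+tL_fb+\theta_eu(y(t),a)-P|x-y|\\
&\le\tfrac{1-\theta_e}{\lambda}f(p,a)+\theta_e\hat u(x',a)+t(L_f+L'P)b .
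\end{align*}
Since $|x-p|\le|x-x_e|+|x_e-p|$, this is (ii).

For raises and shifts, the integral in (iii) equals $s_e(\beta*\hat u)$. For a step it exceeds $s_e(\beta*\hat u)$ by at most $Ct\ell^2\eps$, by \eqref{mom}. Subtracting $\zeta$ increases the slack of a step by $(1-\theta_e)\zeta\ge\lambda e^{-\lambda}t\zeta$, and leaves the other slacks unchanged. Together with $|\beta*\hat u-\hat u|\le CPk\ell^2$, this proves (iii).
\end{proof}

\subsubsection*{A saddle point problem over circulations}

The next lemma uses the dual extrapolation method of Nesterov \cite{Nes}. The regularizer and the alternating minimization come from Sherman's work on area convexity \cite{She}, in the form presented in \cite{JT}. We give a proof because our second variable ranges over circulations instead of a simplex.

For the graph of Section \ref{network} and an integer $N\le M$, let $X=[-1,1]^N$ and
\[
Y=\{(\kappa_em_e)_e:\ m\text{ is a circulation with }m_e\le1/k\text{ for all }e\}.
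\]

\begin{lem}\label{saddle}
Let $\calL(x,y)=x^\top By+b^\top x+c^\top y$, where $B$ has $\lesssim M$ non-zero entries and $\sum_i|B_{ie}|\le1$ for all $e$. Suppose that $\|b\|_\infty$, $\|c\|_\infty$ and the integer $T\ge1$ are bounded by a fixed power of $M$. In $TM^{1+o(1)}$ operations one can find $(\bar x,\bar y)\in X\times Y$ such that
\[
\calL(x,\bar y)-\calL(\bar x,y)\le\frac{C\log M}{T}\qquad\text{for all }x\in X\text{ and }y\in Y\text{ with }\sum_ey_e\le1 .
\]
\end{lem}

\begin{proof}
For $z=(x,y)$ and $z'=(x',y')$ in $X\times Y$ put $G(z)=(-By-b,\,B^\top x+c)$ and
\begin{align*}
F_0(z)&=\sum_{i,e}|B_{ie}|x_i^2y_e+8\sum_ey_e\log(My_e),\\
D(z,z')&=\frac18\sum_{i,e}|B_{ie}|(y_e+y'_e)(x_i-x'_i)^2+2\sum_e\frac{(y_e-y_e')^2}{y_e+y'_e},
\end{align*}
with $0/0=0$. For scalars with $|x|\le1$, the second difference of $x^2y$ with increment $(s,t)$ is $2ys^2+4xst\ge ys^2-4t^2/y$. That of $y\log y$ is at least $t^2/y$. Hence, whenever $F-F_0$ is affine,
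\begin{equation}\label{mid}
F(z)+F(z')-2F\big(\tfrac{z+z'}2\big)\ge D(z,z').
\end{equation}
In particular, if $z$ minimizes $F$ up to $1/T$, then $F(z')\ge F(z)+D(z,z')-2/T$ for all $z'$.

For $|s|\le2$ and $y,y'\ge0$ we have $|s||y-y'|\le ys^2+4(y-y')^2/(y+y')$. To see this, treat $y'\le3y$ and $y'>3y$ separately. It follows that
\begin{equation}\label{cross}
|\langle G(z')-G(z),z'-z''\rangle|\le8D(z,z')+8D(z',z'') .
\end{equation}

For $0\le j<T$, let $z_j$ minimize $F_j$ and let $z'_j$ minimize $F_j+\frac18\langle G(z_j),\cdot\rangle$, both up to $1/T$. Put $F_{j+1}=F_j+\frac18\langle G(z'_j),\cdot-z_j'\rangle$. For every $z$,
\[
F_j(z)+\tfrac18\langle G(z_j),z-z'_j\rangle\ge F_j(z_j)+D(z_j,z_j')+D(z_j',z)-4/T .
\]
By \eqref{cross}, $\min F_{j+1}\ge\min F_j-4/T$. Since $F_0\ge-3$, we obtain
\[
\tfrac18\sum_{j<T}\langle G(z_j'),z_j'-z\rangle\le F_0(z)+7 .
\]
If $(\bar x,\bar y)$ is the mean of the $z'_j$, the left side is $\frac T8(\calL(x,\bar y)-\calL(\bar x,y))$. If $\sum y_e\le1$, the right side is at most $8+8\log M$. It remains to carry out each minimization in $M^{1+o(1)}$ operations.

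Let $z^*$ minimize $F$. Given $y$, a minimizer $x$ of $F(\cdot,y)$ is found explicitly, coordinate by coordinate. Let $(x',y')$ be the midpoint of $z=(x,y)$ and $z^*$. As $F(x,y)\le F(x',y)$,
\begin{align*}
F(x,y')-F(x',y')&\le\sum_{i,e}|B_{ie}|(y'_e-y_e)(x_i^2-x_i'^2)\\
&\le\tfrac12\sum_{i,e}|B_{ie}||y^*_e-y_e||x^*_i-x_i|\le\tfrac12D(z,z^*).
\end{align*}
By \eqref{mid}, $F(x,y')\le\frac12(F(z)+F(z^*))$. So each round of alternating minimization halves the optimality gap. Thus $O(\log M)$ rounds suffice, provided each minimization in $y$ is done up to $1/(4T)$.

The latter problem has the form $\min\sum_e\phi_e(m_e)$ with convex $\phi_e$. Let $H$ be an integer of the size of a large fixed power of $M$. By flow integrality, every feasible circulation is within $1/H$, on each edge, of a feasible one with values in $H^{-1}\ZZ$. It therefore suffices to compete with the best such circulation $m^*$.

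Given a current circulation $m$ with values in $H^{-1}\ZZ$, let $\tilde\phi_e\ge\phi_e$ be the piecewise linear interpolant of $\phi_e$ at $0$, $1/k$, $m_e$ and those points $m_e\pm2^j/H$, $j\ge0$, which lie in $[0,1/k]$. One of these points lies between $(m_e+m_e^*)/2$ and $m_e^*$. By convexity,
\[
\tilde\phi_e\big(\tfrac{m_e+m_e^*}2\big)\le\tfrac12\big(\phi_e(m_e)+\phi_e(m_e^*)\big).
\]
Hence minimizing $\sum\tilde\phi_e$ again halves the gap. This is a minimum cost circulation problem with $O(\log M)$ parallel copies of each edge. Theorem \ref{mcf} applies after the slopes are rounded to polynomial precision, and $O(\log M)$ repetitions give the required accuracy.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
Take $\ell=2$. By Lemma \ref{reg}, $w^*$ is a discrete subsolution and $w^*\ge u-C\eps$ on $\Omega\times I_h$. It remains to show that every discrete subsolution $w$ satisfies $w\le u+C\eps$ there. The linear program is then feasible and bounded, so its maximum is attained.

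By the shift constraints and \eqref{lip}, $w$ is $CP$-Lipschitz in $x$. So is $\tilde w=\beta*w$, and $|\tilde w-w|\le C\eps$. By the raise constraints and \eqref{avg}, $\tilde w$ is non-decreasing in $a$.

Let $x\in\Omega$, $x'\in V^k$ and $\theta=e^{-\lambda h}$. Since $|x'-p(x')|\le|x-x'|+\nu k$, the step based at $(x',a)$ gives
\[
w(x',a)\le\tfrac{1-\theta}\lambda f(x,a)+\theta w(x'+hg(x,a),a)+CPh(k+|x-x'|).
\]
The displacement no longer depends on $x'$. Multiplying by $k^\nu\beta(x-x')$ and summing, we get from \eqref{avg} and \eqref{mom}
\begin{equation}\label{sub}
\tilde w(x,a)\le\tfrac{1-\theta}\lambda f(x,a)+\theta\tilde w(x+hg(x,a),a)+CPhk .
\end{equation}

Let $\alpha\in\calA(a)$, with trajectory $y$ starting at $x$. Put $y_j=y(jh)$, $a_0=a$ and $a_j=[\alpha(jh)]$ for $j\ge1$. On the $j$-th time interval we have $0\le\alpha-a_j\le h+a_{j+1}-a_j$. Hence
\[
|y_{j+1}-y_j-hg(y_j,a_j)|\le Ch(h+a_{j+1}-a_j),
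\]
and freezing $f$ at $(y_j,a_j)$ changes the cost of this interval by an amount of the same order. By \eqref{sub} and the monotonicity of $\tilde w$,
\begin{align*}
\tilde w(y_j,a_j)\le{}&\int_0^he^{-\lambda s}f(y(jh+s),\alpha(jh+s))\,ds+\theta\tilde w(y_{j+1},a_{j+1})\\
&+CPh(\rho+a_{j+1}-a_j).
\end{align*}
Multiply by $\theta^j$ and sum over $j$. Since $\sum h\theta^j\le C$ and $\sum(a_{j+1}-a_j)\le1$, we obtain $\tilde w(x,a)\le J(x,\alpha)+CP\rho$. As $P\rho=2\eps$, taking the infimum over $\alpha$ completes the proof.
\end{proof}

\subsection{About the choice of the discretization parameters}

Suppose $\lambda\ne L_g$.
\begin{itemize}
\item Theorem \ref{main} needs no relation between $h$ and $k$. For $h$ of order $k$ it gives the order $k^\gamma$, whereas \eqref{old} gives $k^{\gamma/2}$.
\item To guarantee an error $\sigma$ it needs $O(\sigma^{-(\nu+1)/\gamma})$ unknowns, against the order $\sigma^{-(3\nu/2+1)/\gamma}$ required by \eqref{old}. For $\nu\ge2$, even the operation count of Theorem \ref{cost} is of lower order than this last number.
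\item Linear interpolation of $U_k^h$ on simplices of diameter at most $k$ contained in $\Omega$ adds at most $\omega(k)$ to the error. The estimate is therefore also attained in the finite element space of \cite{PAP}.
\end{itemize}

\section{Proof of Theorem \ref{cost}}

We work in the setting \eqref{per} of Section \ref{network}. Thus $P=\eps/k$, and the tail in \eqref{mom} is at most $Ck^{2\nu+9}$. One saddle point computation will give a lower and an upper bound for $u$ which are close on average over any prescribed set of nodes. We keep the values where the bounds are close and repeat with the remaining nodes.

\subsection{Lower bounds for $u$}

For $w\in\calW$, let $\eta(w)$ be the least $\eta\ge0$ such that the graph with edge lengths $s_e(w)+\eta\kappa_e$ has no directed cycle of negative length.

\begin{lem}\label{lower}
There is a number $1\le\Gamma_0\lesssim1$ such that $w\le u+\Gamma_0(\eps+\eta(w))$ on $\TT\times I_k$ for all $w\in\calW$ with $\|w\|_\infty\le1/k$.
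\end{lem}

\begin{proof}
Write $\eta=\eta(w)$, $E=\eps+\eta$ and $\tilde w=\beta*w$. Let $\chi$ be the distance from a vertex to the root for the above lengths. Then
\begin{equation}\label{pot}
|\chi|\le\eta\delta,\qquad s_e(w)+\chi(\text{head})-\chi(\text{tail})\ge-\eta\kappa_e .
\end{equation}
The shift loops and \eqref{lip} show that $w$ is $(CE/k)$-Lipschitz in $x$. Hence $|w-\tilde w|\lesssim E$.

\medskip\noindent\emph{Step 1: inequalities in a patch.} Fix $Q$, write $\tau=\tau_Q$, and put
\[
\tilde\chi(x,a)=k^\nu\sum_{x'}\beta(x-x')\chi(Q,x',a),\qquad v=\tilde w+\tilde\chi ,
\]
where the sum runs over the vertices of $Q$ on the level $a$. We have $|\tilde\chi|\le E\delta$, and by \eqref{bern} $\tilde\chi$ is $(CE/\delta)$-Lipschitz in $x$. So \eqref{aligned} gives, on $Q$,
\begin{equation}\label{chi}
|\tilde\chi(x+d_Q,a)-e^{-\lambda\tau}\tilde\chi(x+\tau g(x,a),a)|\le CE\tau .
\end{equation}
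Define
\[
\calS_tv(x,a)=\frac{1-e^{-\lambda t}}\lambda f(x,a)+e^{-\lambda t}v(x+tg(x,a),a).
\]
We claim that, within $|\cdot|_\infty$-distance $2\delta$ of the centre of $Q$,
\begin{equation}\label{three}
\begin{gathered}
v(x,a)-v(x,a+k)\lesssim Ek\quad(a<1),\\
v-\calS_\tau v\lesssim E\tau,\qquad v-\calS_tv\lesssim E\delta\quad(0\le t\le\tau).
\end{gathered}
\end{equation}

At any point within $3\delta$ of the centre we can average \eqref{pot} over the layered grid of $Q$, as in the derivation of \eqref{sub}. The grid points at which the required edge is missing have total weight at most $Ck^{2\nu+9}$. Since $\|w\|_\infty\le1/k$, they contribute $O(Ek^2)$. The raises then give the first inequality in \eqref{three}. The full steps, together with \eqref{chi}, give the second.

The remaining loops give $\tilde w-\calS_t\tilde w\lesssim E\delta$ for $t=2^{-j}\tau$, $1\le j\le\ell$. Any $t\in[0,\tau]$ is a sum of at most $\ell$ such durations and a remainder of at most $2^{-\ell}\le k^{\nu+5}$, whose effect is $O(E\delta)$. Along the segment from $x$ to $x+tg(x,a)$ the data vary by $O(k)$. Freezing them at $x$ therefore costs $O((E/k)\,kt)=O(E\delta)$ in total. Concatenating the inequalities and using $|v-\tilde w|\le E\delta$ proves the third inequality.

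By applying the first inequality in successive patches, we also obtain
\begin{equation}\label{almost}
\tilde w(x,a)-\tilde w(x,b)\lesssim E(\delta+b-a)\qquad(x\in\TT,\ a\le b\text{ in }I_k).
\end{equation}

\medskip\noindent\emph{Step 2: reduction to full steps.} Let $(y,\alpha)$ be a trajectory and its control on $[0,T]$, where $T\le\delta$ and $\alpha$ varies by at most $\delta$ on $(0,T)$. On this interval $(y,\alpha)$ stays within $|\cdot|_\infty$-distance $3\delta/2$ of the centre of some patch $Q$. Divide $(0,T)$ into intervals $\Delta_j$ of length $\tau=\tau_Q$, the last one possibly shorter. Let $\bar y$ be equal on $\Delta_j$ to the value $y_j$ of $y$ at its left end. By \eqref{aligned}, $|y-\bar y|\le Ck$. Put
\[
A_j(a)=\Big(|\Delta_j|\,g(y_j,a),\ f(y_j,a)\int_{\Delta_j}e^{-\lambda s}ds\Big)\in\RR^{\nu+1}.
\]
Let $b(\cdot)$ be a control with values among the levels of $Q$, which spends the fraction $\pi_{j,a}$ of $\Delta_j$ at the level $a$. On $\Delta_j$ the discount factor varies by $O(\delta)$, and so does $f(y_j,b(\cdot))$. Therefore
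\begin{equation}\label{moments}
\int_0^T\big(g(\bar y,b),\,e^{-\lambda s}f(\bar y,b)\big)\,ds=\sum_{j,a}\pi_{j,a}A_j(a)+O(k\delta).
\end{equation}

We now use the argument of the Shapley--Folkman lemma. Consider the non-negative arrays $\pi$ which are supported on the support of the array of $[\alpha]$, satisfy $\sum_a\pi_{j,a}=1$ for each $j$, and give the same sum in \eqref{moments} as $[\alpha]$. They form a non-empty polytope. At a vertex, the number of non-zero entries exceeds the number of intervals by at most $\nu+1$.

Take such a vertex and run through its levels in increasing order on each $\Delta_j$. This defines a non-decreasing piecewise constant control $b$. All but at most $2\nu+3$ of its pieces are whole intervals $\Delta_j$ of length $\tau$. Let $y'(s)=y(0)+\int_0^sg(\bar y,b)$. Then $|y'-y|\le C\delta T\le Ck$, and \eqref{moments} gives
\begin{equation}\label{match}
|y'(T)-y(T)|+\Big|\int_0^Te^{-\lambda s}\big(f(\bar y,b)-f(y,\alpha)\big)ds\Big|\le Ck\delta .
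\end{equation}

Apply \eqref{three} along $y'$. The pieces of length $\tau$ contribute errors $\lesssim ET$. The other pieces and the changes of level contribute $\lesssim E\delta$. Evaluating the data at $\bar y$ instead of at the vertices of the polygon $y'$ costs $O(ET)$. Let $a_-\le a_+$ be levels in $I_k$ which enclose the values of $[\alpha]$ on $(0,T)$. Using \eqref{almost} and \eqref{match}, we conclude that
\begin{equation}\label{macro}
\tilde w(y(0),a_-)-\int_0^Te^{-\lambda s}f(y,\alpha)\,ds-e^{-\lambda T}\tilde w(y(T),a_+)\lesssim E(\delta+a_+-a_-).
\end{equation}

\medskip\noindent\emph{Step 3: summation.} Let $a\in I_k$ and $\alpha\in\calA(a)$. Cut $[0,\infty)$ at the multiples of $\delta$, and at those times $\inf\{s:\alpha(s)\ge j\delta\}$, $1\le j\le1/\delta$, which are finite. Call the cutting times $0=t_0<t_1<\cdots$. Then $\sum_ie^{-\lambda t_i}\le C/\delta$. Since $\alpha$ is monotone, Step 2 applies on each $(t_i,t_{i+1})$, with the levels $a_0=a$ and $a_i=[\alpha(t_i)]$ for $i\ge1$. Summing \eqref{macro} with the weights $e^{-\lambda t_i}$ gives $\tilde w(x,a)-J(x,\alpha)\lesssim E$, and the lemma follows.
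\end{proof}

\subsection{The saddle point}

Until the final proof of this section, we suppose that a function $v_0$ is available which can be evaluated in $O(1)$ operations and satisfies
\begin{equation}\label{warm}
|v_0-u|\le R\ \text{ on }\TT\times I_k,\qquad \eps\le R\le\eps+M_f/\lambda .
\end{equation}
Put $A=R/\eps$, so that $1\le A\le C/k$. It is essential that \emph{the constants in $\lesssim$ do not depend on $R$}.

Let $S\subset V^k\times I_k$ be non-empty, and let $\mu$ be the uniform probability on $S$. For $\xi:V^k\times I_k\to\RR$ put
\[
w_\xi(x,a)=k^\nu\sum_{x'\in V^k}\beta(x-x')\xi(x',a).
\]
We extend $\beta$ to pairs by $\beta(x,0)=\beta(x)$ and $\beta(x,a)=0$ for $a\neq0$. Integrals over $\TT\times I_k$ use counting measure in $a$. A circulation $m$ defines the densities
\[
\varphi^{\rm out}=\sum_em_e\beta(\cdot-z_e),\qquad
\varphi^{\rm in}=\beta*\mu+\sum_em_e\theta_e\beta(\cdot-z_e-d_e),
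\]
where the sums run over the edges carrying a move.

\begin{lem}\label{pair}
In $Ak^{-\nu-3/2-o(1)}$ operations one can compute $\bar\xi$ and a circulation $m$ such that $w=w_{\bar\xi}$ satisfies
\begin{gather}
w-u\lesssim\eps\ \text{ on }\TT\times I_k,\qquad \langle\mu,u-w\rangle\lesssim\eps,\label{primal}\\
\sum_em_es_e(w^*)\lesssim\eps,\qquad\sum_em_e\kappa_e\lesssim1,\qquad\|\varphi^{\rm in}-\varphi^{\rm out}\|_{L^1}\lesssim1/A .\label{dual}
\end{gather}
Here $w^*$ is given by Lemma \ref{reg} for the moves of the graph.
\end{lem}

\begin{proof}
Let $\xi^*$ be the restriction of $\mathcal V*\hat u-\zeta$ to the nodes, with $\mathcal V$ as in the proof of Lemma \ref{trig}. Exactness of the quadrature gives $w_{\xi^*}=w^*$. Also $|\xi^*-w^*|=|\mathcal V*(\hat u-\beta*\hat u)|\lesssim\eps$. So for a suitable $R'\lesssim R$, the box $\|\xi-v_0\|_\infty\le R'$ contains every $\xi$ with $\|\xi-\xi^*\|_\infty\le R$. On this box $\|w_\xi\|_\infty\le\|\xi\|_\infty\le1/k$, since $k$ is small.

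Let $\Gamma=\Gamma_0+1$ and
\[
\calL(\xi,m)=\langle\mu,w_\xi\rangle+\sum_em_e\big(s_e(w_\xi)+\eps\kappa_e\big).
\]
By \eqref{gauge} we may replace $s_e$ by $s'_e$. Then, in the variables $(\xi-v_0)/R'\in X$ and $(\kappa_em_e/\Gamma)_e\in Y$, the columns of the bilinear part have $\ell^1$ norm at most $C\Gamma R'/\delta$.

Now set $\beta$ equal to zero outside $|x|_\infty\le4k\ell$ in this expression. This leaves $\lesssim1$ entries in each column and preserves the bound on the columns. By \eqref{mom}, it changes $\calL$ by at most $\eps/4$ on the whole domain. After normalizing, we apply Lemma \ref{saddle} with $T\lesssim A/\delta$. Within the stated cost we obtain $(\bar\xi,m)$ such that
\[
\calL(\xi,m)\le\calL(\bar\xi,m')+\eps
\]
for all $\xi$ in the box and all circulations $m'$ with $\sum\kappa_em'_e\le\Gamma$.

Let $\eta=\eta(w)$. If $\eta=0$, take $m'=0$. Otherwise take $m'$ constant on a cycle for which $\sum(s_e(w)+\eta\kappa_e)=0$, scaled so that $\sum\kappa_em_e'=\Gamma$. In either case
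\[
\calL(\bar\xi,m')\le\langle\mu,w\rangle-\Gamma\eta+\Gamma\eps .
\]
The gradient of $\calL(\cdot,m)$ consists of the nodal values of $k^\nu(\varphi^{\rm in}-\varphi^{\rm out})$. Taking $\xi=\xi^*+R\operatorname{sign}(\varphi^{\rm in}-\varphi^{\rm out})$ and using \eqref{MZ}, we get
\begin{multline*}
\sum_em_e\big(s_e(w^*)+\eps\kappa_e\big)+3^{-\nu}R\,\|\varphi^{\rm in}-\varphi^{\rm out}\|_{L^1}+\Gamma\eta\\
\le\langle\mu,w-w^*\rangle+(\Gamma+1)\eps .
\end{multline*}
All the terms on the left are non-negative and $|w^*-u|\lesssim\eps$. This gives the second part of \eqref{primal}. By Lemma \ref{lower}, the right side exceeds $\Gamma_0\eta$ by an amount $\lesssim\eps$. This gives \eqref{dual} and $\eta\lesssim\eps$. Lemma \ref{lower} then gives the first part of \eqref{primal}.
\end{proof}

\subsection{Upper bounds for $u$}

As is customary with occupation measures, we turn $m$ into a randomized feedback. Let $\bar\beta$ be $\beta$ set equal to zero outside $|x|_\infty\le4k\ell$, and let $\bar\varphi=\sum_em_e\bar\beta(\cdot-z_e)$.

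A \emph{walk} from $z\in S$ starts at a point $Z_0$ with density proportional to $\bar\beta(\cdot-z)$. At $Z_j$ it chooses the move $e_j=e$ with probability $m_e\bar\beta(Z_j-z_e)/\bar\varphi(Z_j)$, and goes to $Z_{j+1}=Z_j+d_e$. It ends if $\bar\varphi(Z_j)=0$. There are $\lesssim1$ candidate moves at each point, so a transition takes $\lesssim1$ operations. Sampling $Z_0$ by rejection has expected cost $\lesssim1$. Put $\Theta_j=\prod_{i<j}\theta_{e_i}$.

Let $\psi\ge\hat u$ be a known function. By \eqref{warm}, one such function is $\psi_0=v_0+2R$, and $\psi_0\le\hat u+3R$. The computable numbers
\[
B_j=P|Z_0-z|+\sum_{i<j}\Theta_i\hat c_{e_i}(Z_i)+\Theta_j\psi(Z_j)
\]
satisfy, by telescoping and Lemma \ref{reg},
\begin{equation}\label{cert}
B_j=P|Z_0-z|+\hat u(Z_0)+\sum_{i<j}\Theta_i\hat s_{e_i}(Z_i)+\Theta_j(\psi-\hat u)(Z_j)\ \ge\ u(z).
\end{equation}

\begin{lem}\label{walk}
Let $z$ have law $\mu$, and let $j_1$ be the first $j$ with $\sum_{i<j}\kappa_{e_i}\ge A$. On an enlarged probability space there is a random index $j_*\le j_1$, not beyond the end of the walk, such that
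\[
\EE\sum_{i<j_*}\Theta_i\hat s_{e_i}(Z_i)\lesssim\eps,\qquad \EE\,\Theta_{j_*}\lesssim1/A .
\]
\end{lem}

\begin{proof}
At each $Z_j$, before the move is chosen, toss a coin with probability of success $\min(1,\bar\varphi/\varphi^{\rm in})(Z_j)$, where $0/0=0$. Let $j_0$ be the index of the first failure. Let $\varphi_j$ be the density of the measure $\EE[\Theta_j;\,Z_j\in\cdot\,,\ j\le j_0]$. We claim that
\[
\sum_{j\le N}\varphi_j\le2\varphi^{\rm in}\qquad\text{for all }N .
\]
For $N=0$ this holds because $\varphi_0\le2\beta*\mu$. If it holds for $N$, the part of this density which survives the coin is at most $2\bar\varphi$. The part which then chooses $e$ is at most $2m_e\beta(\cdot-z_e)$. Translating by $d_e$, multiplying by $\theta_e$, summing over $e$ and adding $\varphi_0$ gives the claim for $N+1$.

The same bound on the part which chooses $e$, with Lemma \ref{reg}(iii) and \eqref{dual}, gives
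\[
\EE\sum_{i<j_0}\Theta_i\hat s_{e_i}(Z_i)\le2\sum_em_es_e(w^*)\lesssim\eps,\qquad
\EE\sum_{i<j_0}\Theta_i\kappa_{e_i}\lesssim1 .
\]
Since $\sum m_e\lesssim1/k$, \eqref{mom} and \eqref{dual} also give
\[
\EE[\Theta_{j_0};\,j_0<\infty]\le2\int(\varphi^{\rm in}-\bar\varphi)_+\lesssim1/A .
\]
On the event $j_1\le j_0$ we have $A\Theta_{j_1}\le\sum_{i<j_0}\Theta_i\kappa_{e_i}$, because $\Theta_i$ is non-increasing. Thus $j_*=\min(j_0,j_1)$ has the required properties.
\end{proof}

A walk may need $\lceil A/k\rceil$ moves to reach $j_1$, which is too many to afford from every node. Call \emph{cells} the half-open cubes of side $k$ centred at the points of $V^k$, one copy for each level of $I_k$. Let $j_2$ be the first $j$ such that $Z_0,\dots,Z_j$ occupy $1/\delta$ different cells.

\begin{lem}\label{short}
A walk makes at most $CA/\delta$ moves up to the index $\min(j_1,j_2)$.
\end{lem}

\begin{proof}
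Up to that index the walk occupies at most $1/\delta$ cells, and its moves have length at most $Ck$. So it stays within $C\delta$ of $Z_0$. It makes at most $1/\delta$ raises, and at most $A/\delta+1$ moves carried by loops at the root.

Let $\bar g=g(Z_0)$. For some constant $C_1\ge1$, every full step $e$ used, belonging to a patch $Q$, satisfies
\[
|g(z_e)-\bar g|_\infty\le C_1\delta,\qquad|g_Q-\bar g|_\infty\le C_1\delta .
\]
If $|\bar g|_\infty\le2C_1\delta$, each full step has weight at least $\delta/(3C_1)$, so there are at most $CA/\delta$ of them.

Otherwise take a coordinate in which $\bar g$ has the largest absolute value. Each full step changes this coordinate by at least $k/3$, always in the same direction. The other moves change it by at most $CAk/\delta$ in total, and the net change is at most $C\delta$. Again there are at most $CA/\delta$ full steps.
\end{proof}

\subsection{The algorithm}

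We use long walks only from a random sample of the cells, and stop the other walks when they are likely to have met the sample. This is the hitting set device of Ullman and Yannakakis \cite{UY}.

\begin{propo}\label{refine}
Given $v_0$ as in \eqref{warm}, one can compute, in $A^2k^{-\nu-3/2-o(1)}$ expected operations, values $v_1$ on $V^k\times I_k$ which always satisfy $0\le v_1-u\lesssim\eps$.
\end{propo}

\begin{proof}
\emph{Procedure I, for a given set $H$ of nodes.} Start with $S=H$. In each round apply Lemma \ref{pair}. By \eqref{primal} and \eqref{mom}, evaluating $w$ with the kernel $\bar\beta$ and subtracting a known constant gives values $\underline v\le u$ on $S$ with $\langle\mu,u-\underline v\rangle\lesssim\eps$.

From each $z\in S$ run a walk until $j_1$ or its end, and let $\overline v(z)=\min_jB_j$ with $\psi=\psi_0$. Then $\overline v\ge u$. Evaluating \eqref{cert} at $j_*$ gives
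\[
\EE\langle\mu,\overline v-u\rangle\lesssim\eps+R/A\lesssim\eps .
\]
Thus $\EE\langle\mu,\overline v-\underline v\rangle\le\Lambda\eps$ for a known $\Lambda\lesssim1$. At the nodes where $\overline v-\underline v\le2\Lambda\eps$, accept the value $\overline v$ and remove the node from $S$.

Every accepted value lies in $[u,u+2\Lambda\eps]$. By Markov's inequality, each round at least halves the expected size of $S$. So $S$ is exhausted after an expected number $\lesssim1$ of rounds. The expected cost is at most $A(k^{-\nu-3/2}+|H|/k)k^{-o(1)}$.

\medskip\noindent\emph{Procedure II, for all nodes.} Start with $S=V^k\times I_k$ and proceed in the same way, with two changes in each round.

First, stop the walks at $\min(j_1,j_2)$ or at their end. By Lemma \ref{short} they cost $\lesssim Ak^{-\nu-3/2}$ in total.

Second, select each cell with probability $\min(1,A\delta)$, afresh and independently of everything else. Run Procedure I on the set $H$ of centres of the selected cells. Since $\EE|H|\le CAk^{-\nu-1/2}$, this has expected cost at most $A^2k^{-\nu-3/2-o(1)}$. On a selected cell, let $\psi$ be the minimum of $\psi_0$ and the accepted value plus $(\nu+1)\eps$. Elsewhere let $\psi=\psi_0$. By Lemma \ref{reg}(i), $0\le\psi-\hat u\le3R$ everywhere, and $\psi-\hat u\lesssim\eps$ on the selected cells. Use this $\psi$ to define $\overline v$.

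To estimate $\overline v$, evaluate \eqref{cert} at the first index $j\le\min(j_*,j_2)$ at which the walk is in a selected cell. If there is no such index, use $j=\min(j_*,j_2)$. The sum of the slacks has expectation $\lesssim\eps$, by Lemma \ref{walk}. For the last term of \eqref{cert} there are three cases.
\begin{itemize}
\item If a selected cell is met, the term is $\lesssim\eps$.
\item If none is met and $j_*<j_2$, it is at most $3R\,\Theta_{j_*}$, whose expectation is $\lesssim\eps$.
\item Otherwise $1/\delta$ different cells have all missed the sample. By independence, this has probability at most $e^{-A}$, and it contributes at most $3Re^{-A}\le3\eps$.
\end{itemize}
So again $\EE\langle\mu,\overline v-\underline v\rangle\lesssim\eps$. With the corresponding acceptance threshold, an expected number $\lesssim1$ of rounds suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}]
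Start at a fixed small value $k_0$, with $v_0=0$ and $R=\eps+M_f/\lambda$. Apply Proposition \ref{refine} successively for $k=k_0,k_0/4,k_0/16,\dots$. At each level, extend the output to $\TT\times[0,1]$ by giving $(x,a)$ the value at the centre of the cell of $(x,[a])$. The extension has error at most
\begin{equation}\label{level}
C(\log(1/k))^C\omega(2k),
\end{equation}
where $C$ does not depend on the accuracy of the input.

Use this function as $v_0$ at the next level, or use $v_0=0$ if \eqref{level} exceeds $M_f/\lambda$. Since $\omega(2k)\le4\omega(k/2)$, condition \eqref{warm} holds at every level with $A\lesssim1$. Stop as soon as \eqref{level} is at most $\sigma$, which happens for $k=\sigma^{1/\gamma+o(1)}$. The expected costs of the levels add up to at most $k^{-\nu-3/2-o(1)}$, as required.
\end{proof}

\section{Examples}

The following examples show that the three orders in Theorem \ref{main} are optimal for methods based on grid values, and they bound the cost from below. Let $\Omega=[-2,2]^\nu$ and fix $\lambda,L>0$. We consider the problems with $L_g=L$, $M_g=4L$, $L_f=1$ and $M_f=2$ which leave $\Omega$ invariant. On this domain $p(x)$ can be chosen in $k\ZZ^\nu$, so part (i) below applies to the scheme \eqref{scheme}.

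\begin{propo}
\begin{itemize}
\item[(i)] Any approximation of $u$ which depends only on the values of $f$ and $g$ on $(\Omega\cap k\ZZ^\nu)\times I_h$ has, for one of these problems, a uniform error of at least $\frac1{16}e^{-\lambda/L}\omega_*(h+k)$ on $\Omega\times I_h$.
\item[(ii)] For small $\sigma$, any algorithm whose output always has uniform error at most $\sigma$ needs, for one of these problems, at least $\sigma^{-\nu-1}/C$ evaluations of $f$.
\end{itemize}
\end{propo}

\begin{proof}
(i) Take $f=-x_1$ and $g=G_i(x_1,a)\mathbf e_1$, where
\begin{align*}
G_1(s,a)&=L\min\{(s-k/2)_+,\ 2-s\},\\
G_2(s,a)&=Ls/2\ \text{ if }0\le s\le k,\qquad G_2=G_1\text{ otherwise},\\
G_3(s,a)&=L\min\{(s-k/2)_++\operatorname{dist}(a,I_h),\ 2-s\}.
\end{align*}
These three problems belong to the class and have the same grid values. Start at $x=(k/2)\mathbf e_1$ with $a=0$, and write $z=y_1-k/2$. In the first problem $z\equiv0$ for every control.

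In the other two problems use the control $\alpha\equiv h/2$. Then $z$ is non-decreasing, and $\dot z\ge L\max(z,r/4)$ as long as $z\le1/2$, where $r=k$ for $G_2$ and $r=h$ for $G_3$. Hence $z(t+1/L)\ge\frac14\min(1,re^{Lt})$ for $t\geq0$. The value at $(x,0)$ is therefore lower than in the first problem by at least $\frac14e^{-\lambda/L}\omega_*(r)$. A common approximation is wrong by at least half of this difference for one of the problems. Finally, $\omega_*(\max(h,k))\ge\frac12\omega_*(h+k)$.

(ii) Take $g=0$. If $f=0$, then $u=0$. If instead
\[
f(x,a)=-\big(3\lambda\sigma-\|x-x_0\|-|a-a_0|\big)_+,
\]
then $u(x_0,0)=-3\sigma$. There are at least $\sigma^{-\nu-1}/C$ such functions with disjoint supports. On the input $f=0$, the algorithm must almost surely evaluate $f$ in each of these supports.
\end{proof}

\section{Conclusions}

For Lipschitz data on a compact invariant set, the scheme \eqref{scheme} replaces the bound $(h+k/\sqrt h)^\gamma$ of \cite{PAP} by $\omega_*(h+k)$. This is the optimal order among methods using the grid values of the data, for every discount rate. The gain comes from the change of scheme, and no better estimate is claimed for $u_k^h$ itself.

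For data given on a cube, a uniform error $\sigma$ is reached in $\sigma^{-(\nu+3/2)/\gamma-o(1)}$ expected operations. The algorithm returns its own approximation of $u$ rather than $U_k^h$. Its cost estimate is asymptotic, and it has not been implemented. When $\lambda\ge L_g$, the best possible exponent lies between $\nu+1$ and $\nu+3/2$, and we leave its exact value open.

\end{document}
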